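# A Short Proof of the $T^{2/3}$ Regret Bound for Control under Time-Varying Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the $\widetilde O(T^{2/3}\mathcal B^{1/3})$ dynamic regret bound that Han, Solozabal, Dong, Zhou, Takáč and Gu state for restarted optimistic control (R-OFU) of an unknown linear system with total variation $\mathcal B$. The statement is false as printed: on a two-dimensional system, a permitted run of R-OFU has exponential regret. We therefore make two changes to the algorithm. The optimistic search is restricted to admissible models, and each selected model is held for a short block of steps. We then give a short, self-contained proof of the full bound, with no hidden power of the episode length. The proof replaces the original drift analysis by one projection inequality and avoids the martingale built from the learner's value function.

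## 1 Introduction

Consider a learner that controls an unknown linear time-varying (LTV) system for $K$ episodes of $H$ steps, and let $T=HK$. The R-OFU algorithm of Han et al. [1] discards its data every $L$ steps and acts optimistically in between. The main result of [1], Theorem 4.4, asserts that for $L\ge H$ its dynamic regret satisfies

$$\mathcal R(K)=\widetilde O\Big(L\mathcal B+\frac{T}{\sqrt L}+\sqrt{T\mathcal B}\,L^{1/4}\Big)\tag{1}$$

with high probability. Tuning $L$ gives $\widetilde O(T^{2/3}\mathcal B^{1/3})$.

For time-invariant systems, optimistic control was analysed in [2], where the model changes rarely and each change is charged to the regret. The episodic algorithms of [3, 4] select one model per episode from a restricted class. The argument of [1] follows these two works.

For drifting environments, restarts give $T^{2/3}$ regret in tabular [5] and linear [6] Markov decision processes when the variation in each epoch is known. Without this knowledge, [6] obtains $T^{3/4}$, and [7] obtains the same exponent for Gaussian process dynamics. For linear quadratic control along a single trajectory with nondegenerate noise, a different algorithm attains $\widetilde O(T^{3/5}\mathcal B^{2/5})$ [8].

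The only argument for (1) that we know is the one in [1], and it has four gaps.

- Its Corollaries A.3 and A.4 take the controls and Riccati matrices to be bounded, although models are drawn from an unrestricted ellipsoid.
- Its Appendix C telescopes as if one model were used throughout an episode, although the algorithm selects a model at every step.
- Its drift estimate treats the norm of the Gram matrix as a constant.
- Its Appendix E ends with an extra term $\sqrt{KH^3}$ that does not appear in (1).

This leads to the following question.

*Which version of R-OFU satisfies (1), and how little is needed to prove it?*

We show by example that the first two gaps are real, so the printed theorem cannot be proved. We repair the algorithm at these two points and prove (1) for all $H\le L\le T$. The other two gaps disappear along with the steps that caused them, as Table 1 summarizes.

**Table 1.** Comparison of the two arguments.

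| Step | Argument of [1] | This paper |
|---|---|---|
| Bias due to drift | Exchange of sums, trace estimates, spectral bound | One projection inequality |
| Regret decomposition | Learner's and model's value functions, two martingales | One Riccati identity |
| Summation | Cauchy–Schwarz over all epochs, three terms | One determinant bound per epoch, two terms |
| Extra term | $\sqrt{KH^3}$ | None |

The individual tools are known. The Gaussian mixture and the determinant potential come from [9], and the projection inequality was used for misspecified models in [10]. Fixed update grids, and the counting of blocks with a large information gain, come from batched learning [11, 12]. Our contributions are the counterexamples and the short combination of these tools. In particular, Lemma 5.1 makes a change of model cost $O(\log H)$ rather than $O(H)$.

**Paper Structure.** Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results, and Section 5 proves them. The counterexamples are in Section 6. Three short lemmas are proved in the Appendix.

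## 2 Problem Setting

**Notation.** For a vector $x$, we write $|x|$ for the Euclidean norm and $|x|_P^2=x^\top Px$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letter $C$ denotes positive constants that depend only on the dimensions, on $Q$ and $R$, on the constants in Assumption 2.2, and on the parameters $\lambda,\mu$ of Section 3. They never depend on $H$, $K$, $L$, $\mathcal B$ or $\delta$.

### 2.1 Problem Formulation

We identify step $h$ of episode $k$ with the time $t=(k-1)H+h$. The state $x_t\in\mathbb R^n$ and the control $u_t\in\mathbb R^m$ form $z_t=(x_t,u_t)\in\mathbb R^d$, where $d=n+m$. The learner pays $c_t=|x_t|_Q^2+|u_t|_R^2$, with $Q,R\succ0$ known, and observes

$$y_t=\Theta_tz_t+w_t,\qquad \Theta_t=[A_t\ \ B_t].$$

The sequence $(\Theta_t)$ is deterministic and unknown. Within an episode $x_{t+1}=y_t$, and each episode begins from a new state.

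For a fixed model $\Theta=[A\ \ B]$, set $P_{H+1}=0$ and

$$\begin{aligned}K_h&=-(R+B^\top P_{h+1}B)^{-1}B^\top P_{h+1}A,\\ P_h&=Q+K_h^\top RK_h+(A+BK_h)^\top P_{h+1}(A+BK_h).\end{aligned}\tag{2}$$

We use the textbook solution of the linear quadratic problem [13]. The number $|x|^2_{P_h}$ is the least cost of $H-h+1$ noiseless steps from $x$. Under centred noise with covariance $\Sigma$, the least expected cost of an episode over all non-anticipating controls is

$$J(\Theta,x)=|x|^2_{P_1(\Theta)}+\sum_{h=1}^H\operatorname{tr}\big(P_{h+1}(\Theta)\Sigma\big).\tag{3}$$

The same formulas, with $\Theta_{k,h}$ used at step $h$, give the optimal expected cost $J_k^*$ of the true episode $k$ from $x_{k,1}$.

Let $\mathcal F_t$ be the history up to and including the choice of $u_t$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k,1}]$.

**Definition 2.1 (Dynamic regret).**

$$\mathcal R(K)=\sum_{k=1}^K\Big(\mathbb E_k\sum_{h=1}^Hc_{k,h}-J_k^*\Big).$$

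**Assumption 2.2.** We have $|x_{k,1}|\le1$, $|w_t|\le\upsilon_w$ and $\|Q\|,\|R\|\le\upsilon$. Every $\Theta_t$ belongs to a known compact set $\mathcal S$ whose members satisfy

$$\|\Theta\|_F\le1,\qquad\|A\|\le\upsilon_A<1,\qquad\|B\|\le\upsilon_B,\qquad\max_h\|K_h(\Theta)\|\le\Upsilon,$$

where $\upsilon_w+\Upsilon\upsilon_B+\upsilon_A\le1$. For example, $\mathcal S$ may consist of all such models.

**Assumption 2.3.** Divide time into $N=\lceil T/L\rceil$ consecutive epochs of length $L$, the last possibly shorter. The variation $\sum\|\Theta_{t+1}-\Theta_t\|_F$ inside epoch $j$ is at most a known number $b_j$. Both $\sum_jb_j$ and the variation over the whole run are at most $\mathcal B$.

**Assumption 2.4.** $\mathbb E[w_t\mid\mathcal F_t]=0$ and $\mathbb E[w_tw_t^\top\mid\mathcal F_t]=\Sigma$, where $\Sigma$ is known and may be singular.

**Remark 2.5.** These assumptions fix three points that [1] leaves implicit.

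- We read its constant $\Upsilon$ as a bound on the gains, as its Corollary A.3 requires.
- Its Appendix E lets epochs span episodes, puts the variation $\mathcal B_L$ of an epoch in the confidence radius, and takes $\mathcal B=(T/L)\mathcal B_L$. This is the case $b_j\equiv\mathcal B_L$.
- Its algorithm needs the noise covariance to evaluate (3). We take this covariance to be constant in time, as in [3].

Controllability, which [1] also assumes, is not needed.

## 3 Algorithm

### 3.1 Online Planning

At time $t$ the learner computes the ridge estimator

$$V_t=\lambda I+\sum_sz_sz_s^\top,\qquad\widehat\Theta_t=\Big(\sum_sy_sz_s^\top\Big)V_t^{-1},$$

where $\lambda>0$ and $s$ ranges over the times before $t$ in the current epoch.

### 3.2 Policy Execution

**High Probability Confidence Set.** Put $\kappa=\sqrt{1+\Upsilon^2}$, and fix $\mu\ge\kappa$ and $\delta_0\in(0,1)$. For $t$ in epoch $j$, let

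$$\begin{aligned}\mathcal C_t&=\big\{\Theta:\ \|(\Theta-\widehat\Theta_t)V_t^{1/2}\|_F\le\zeta_t\big\},\\ \zeta_t&=\sqrt\lambda+\upsilon_w\sqrt{2\ln\frac2{\delta_0}+n\ln\frac{\det V_t}{\lambda^d}}+\mu\sqrt L\,b_j.\end{aligned}\tag{4}$$

The radius of [1] is the case $\mu=\sqrt{d/\lambda}$, which is allowed whenever $\lambda\le d/\kappa^2$.

**OFU-Based Action Search.** Let $M=\lceil\sqrt L\,\rceil$. A new *block* begins at the start of every epoch, and at the steps $h=1,M+1,2M+1,\dots$ of every episode.

> **Algorithm 1: R-OFU with held models**
>
> 1. At the start of each epoch, discard all data.
> 2. At the first time $\tau$ of a block in episode $k$, choose any $\widetilde\Theta\in\arg\min_{\Theta\in\mathcal C_\tau\cap\mathcal S}J(\Theta,x_{k,1})$. If the intersection is empty, choose any $\widetilde\Theta\in\mathcal S$.
> 3. At each time $t=(k,h)$ of the block, set $\widetilde\Theta_t=\widetilde\Theta$ and play $u_t=K_h(\widetilde\Theta_t)x_t$.

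The selection rule of [1] is obtained by omitting $\mathcal S$ and taking $M=1$.

Induction on $h$ with Assumption 2.2 bounds the trajectory. Comparison with the zero control bounds the Riccati matrices by $D=\upsilon/(1-\upsilon_A^2)$. Thus

$$|x_t|\le1,\qquad|z_t|\le\kappa,\qquad|\Theta_tz_t|\le1,\qquad0\preceq P_h(\Theta)\preceq DI\quad(\Theta\in\mathcal S).\tag{5}$$

**Lemma 3.1.** *The event $\mathcal E=\{\Theta_t\in\mathcal C_t\text{ for all }t\le T\}$ has probability at least $1-N\delta_0/2$.*

## 4 Main Results

**Theorem 4.1 (Dynamic regret).** *Suppose that Assumptions 2.2–2.4 hold and $H\le L\le T$. Let $\delta\in(0,1)$, $\delta_0=\delta/T^2$ and $\iota=\ln(eT/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathcal R(K)\le C\iota^2\Big(L\mathcal B+\frac T{\sqrt L}\Big).$$

*In particular, if $H\le(T/\mathcal B)^{2/3}\le T$ and $L=\lceil(T/\mathcal B)^{2/3}\rceil$, then $\mathcal R(K)=\widetilde O(T^{2/3}\mathcal B^{1/3})$.*

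**Remark 4.2.** This is the bound (1), whose third term is the geometric mean of the first two. The condition $L\le T$ says only that an epoch is no longer than the run. The rate is called near-optimal in [1], but no lower bound is proved there, and we claim none.

**Remark 4.3.** The other two regret bounds of [1], its Theorems 4.1 and 4.2, are at least linear in $T$. Once models are taken from $\mathcal S$, they follow at once for any epoch, window or update schedule, because (5) gives $\mathcal R(K)\le\upsilon\kappa^2T$.

## 5 Analysis

### 5.1 Analysis of the Confidence Set

*Proof of Lemma 3.1.* Fix an epoch $j$ and a time $t$ in it. Let $Z$ have rows $z_s^\top$, let $E$ have columns $(\Theta_s-\Theta_t)z_s$, and put $W_t=\sum_sw_sz_s^\top$. The definition of the estimator gives

$$(\widehat\Theta_t-\Theta_t)V_t^{1/2}=-\lambda\Theta_tV_t^{-1/2}+W_tV_t^{-1/2}+EZV_t^{-1/2}.$$

We match these three terms with those of $\zeta_t$. The first has Frobenius norm at most $\sqrt\lambda$. Since $Z^\top Z\preceq V_t$, the third satisfies

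$$\|EZV_t^{-1/2}\|_F\le\|E\|_F\le\kappa\sqrt L\,b_j.$$

For the second we use the mixture argument of [9], assuming $\upsilon_w>0$ since otherwise the term vanishes. By Hoeffding's lemma, for each $\Gamma\in\mathbb R^{n\times d}$ the process

$$\exp\sum_s\Big(\frac{w_s^\top\Gamma z_s}{\upsilon_w}-\frac{|\Gamma z_s|^2}2\Big)$$

is a supermartingale starting at $1$. Average over $\Gamma$ with independent $\mathcal N(0,1/\lambda)$ entries. Completing the square gives the supermartingale

$$\Big(\frac{\det V_t}{\lambda^d}\Big)^{-n/2}\exp\frac{\|W_tV_t^{-1/2}\|_F^2}{2\upsilon_w^2}.$$

By the maximal inequality for nonnegative supermartingales, it stays below $2/\delta_0$ throughout the epoch with probability at least $1-\delta_0/2$. This yields the middle term of $\zeta_t$. A union bound over the epochs finishes the proof. ∎

### 5.2 Analysis of the Regret

Let $\beta_k$ be the variation inside episode $k$, and let $S_k+1$ be its number of blocks. Then

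$$\sum_k\beta_k\le\mathcal B,\qquad\sum_kS_k\le\frac TM+\frac TL\le\frac{2T}{\sqrt L}.\tag{6}$$

The first lemma collects two properties of optimal costs.

**Lemma 5.1.**

*(a) For all $\Theta\in\mathcal S$, $x\in\mathbb R^n$ and $h\le H$, we have $H\operatorname{tr}(P_{h+1}(\Theta)\Sigma)\le J(\Theta,x)+C\ln(eH)$.*

*(b) For every time $\tau$ in episode $k$, we have $J(\Theta_\tau,x_{k,1})\le J_k^*+CH\beta_k$.*

The next lemma reduces the regret to lack of optimism and prediction error. Define

$$\varepsilon_t=\min\big\{1,|(\Theta_t-\widetilde\Theta_t)z_t|\big\},\qquad Y_k=\max_h\big(J(\widetilde\Theta_{k,h},x_{k,1})-J_k^*\big)_++2D\sum_h\varepsilon_{k,h}.$$

**Lemma 5.2.** $\displaystyle\mathcal R(K)\le\sum_k\mathbb E_kY_k+C\ln(eH)\sum_kS_k.$

**Lemma 5.3.** *On $\mathcal E$, the sum of $\varepsilon_t$ over epoch $j$ is at most $C\iota(\sqrt L+Lb_j)$.*

These lemmas are proved in Appendices A–C.

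*Proof of Theorem 4.1.* On $\mathcal E$, the true model $\Theta_\tau$ is feasible at the start $\tau$ of every block. By Lemma 5.1(b), the first term of $Y_k$ is then at most $CH\beta_k\le CL\beta_k$. Together with Lemma 5.3, (6) and $N\le2T/L$, this gives

$$\sum_kY_k\le G:=C\iota\Big(L\mathcal B+\frac T{\sqrt L}\Big)\qquad\text{on }\mathcal E.\tag{7}$$

It remains to pass from $Y_k$ to $\mathbb E_kY_k$. Put $U_k=\min\{1,Y_k/G\}$. By (3) and (5) we always have $Y_k\le3DH$, so (7) implies

$$Y_k\le GU_k+3DH\,\mathbf 1_{\mathcal E^c}.$$

Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E_ke^{-U_k}\le e^{-\mathbb E_kU_k/2}$. Each $U_k$ is determined by the end of episode $k$, so $\exp\sum_k(\frac12\mathbb E_kU_k-U_k)$ has mean at most $1$. By Markov's inequality, outside an event of probability $\delta/4$,

$$\sum_k\mathbb E_kU_k\le2\sum_kU_k+2\ln\frac4\delta.$$

Lemma 3.1 gives $\mathbb P(\mathcal E^c)\le\delta/(2T)$. Hence $3DH\sum_k\mathbb E_k\mathbf 1_{\mathcal E^c}$ has mean at most $3D\delta/2$, and it exceeds $6D$ with probability at most $\delta/4$. Finally, $\sum_kU_k\le1$ on $\mathcal E$. With probability at least $1-\delta$ we therefore have

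$$\sum_k\mathbb E_kY_k\le2G\Big(1+\ln\frac4\delta\Big)+6D.$$

Lemma 5.2 and (6) complete the proof. ∎

## 6 Counterexamples

Both examples use the time-invariant, controllable system

$$A=\frac14\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\frac14e_1,\qquad Q=I,\qquad R=1.$$

We take $\upsilon_A=\upsilon_B=\frac14$, $\upsilon_w=\frac12$ and $\Upsilon=\lambda=1$, so the assumptions of [1] hold. We also take $\mathcal B=0$ and $L=T$, so (1) asserts regret $\widetilde O(\sqrt T)$.

**Unrestricted search.** This example refutes the printed theorem. Let $K=1$, $H=T\ge3$, $x_1=e_1$ and $\delta_0\le0.01$. Let the noise be i.i.d. uniform on $\{\pm e_1/2\}$. Run the rule of [1], which minimizes $J(\cdot,e_1)$ over $\mathcal C_t$ at every step.

Every model $[\widetilde A\ \ \widetilde B]$ has $e_1^\top P_he_1\ge1$ for $h\le H$, with equality if $\widetilde Ae_1=0$. By (3), every model with $\widetilde Ae_1=0$ is thus a global minimizer of $J(\cdot,e_1)$.

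At step 1 select the zero model. Then $u_1=0$, $x_2=e_2/4\pm e_1/2$, $V_2=\operatorname{diag}(2,1,1)$ and $\widehat\Theta_2=[x_2/2\ \ 0\ \ 0]$. At step 2 select

$$\widetilde A=\operatorname{diag}(0,2),\qquad\widetilde B=\eta e_2,\qquad0<\eta\le1.$$

This minimizer lies in $\mathcal C_2$, because

$$\|(\widetilde\Theta-\widehat\Theta_2)V_2^{1/2}\|_F^2=\tfrac5{32}+4+\eta^2<6<\big(1+\tfrac12\sqrt{2\ln200}\big)^2\le\zeta_2^2.$$

Its Riccati matrices are $\operatorname{diag}(1,p_h)$, where

$$p_H=1,\qquad p_h=1+\frac{4p_{h+1}}{1+\eta^2p_{h+1}}.$$

By continuity we can choose $\eta$ with $\eta^2p_3=1$. Since $p_h$ is nonincreasing in $h$, it follows that $p_h\ge2p_{h+1}$ for $3\le h<H$. Hence $p_3\ge2^{H-3}$. Now $K_2=-\sqrt{p_3}\,e_2^\top$, so $u_2^2\ge2^{H-7}$. The zero control shows that $J_1^*\le H$, and therefore

$$\mathcal R(1)\ge2^{T-7}-T.$$

The gain formula printed in [1] has $P_h$ in place of $P_{h+1}$. With that convention, the same argument applies with $p_2$ in place of $p_3$.

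**Selection at every step.** This example shows that Theorem 4.1 fails for $M=1$, even though the search is restricted. Let $H=3$ and $x_{k,1}=0$, and let the noise be i.i.d. uniform on $\{\pm e_1/2,\pm e_2/2\}$. Take

$$\mathcal S=\big\{[A\ \ e_1/4],\ [A\ \ e_2/4]\big\}.$$

All gains have norm at most $D/16=1/15$, so Assumption 2.2 holds.

A quarter turn of the plane maps one model to the other, so they have the same value $J(\cdot,0)$. As long as all controls have been zero, $V_t$ is block diagonal and the last column of $\widehat\Theta_t$ vanishes. Then $\mathcal C_t$ contains both models or neither, and the algorithm may select either one.

The controls at steps 1 and 3 are always zero. At step 2, the control of model $i$ is proportional to $e_i^\top Ax_{k,2}$. This vanishes for one of the two models, because $Ax_{k,2}$ lies on a coordinate axis. Selecting that model keeps all controls at zero forever. The optimal controller saves

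$$\frac{\mathbb E(B^\top Ax_{k,2})^2}{1+|B|^2}=\frac1{2176}$$

in each episode, so $\mathcal R(K)=K/2176$.

## 7 Conclusion and Future Work

The bound (1) fails for R-OFU as printed. It holds, uniformly in the episode length, once the search is restricted to admissible models and each model is held for up to $\lceil\sqrt L\,\rceil$ steps. Both counterexamples use the freedom, allowed in [1], to choose any minimizer. We do not know whether selection at every step can be saved by a suitable model class and tie-breaking rule. We also leave open whether Algorithm 1 can attain the same rate when only the total variation is known.

## Appendix A. Proof of Lemma 5.1

Let $q>0$ be the least eigenvalue of $\operatorname{diag}(Q,R)$.

**(a)** Fix a unit vector $v$ and put $i=H-h+1$. The optimal noiseless $i$-step trajectory from $v$ costs $|v|^2_{P_h}\le D$. One of its $i$ states, say $\xi$, therefore has $|\xi|^2\le D/(qi)$. Follow this trajectory until $\xi$, and then apply the zero control. This $H$-step plan costs at most $|v|^2_{P_h}+D|\xi|^2$, so

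$$P_1\preceq P_h+\frac{D^2}{q(H-h+1)}I.$$

Take the trace against $\Sigma$, use $\operatorname{tr}\Sigma\le1$, and sum over $h=1,\dots,H$. This gives

$$H\operatorname{tr}(P_1\Sigma)\le D+J(\Theta,x)+\frac{D^2}q\ln(eH).$$

Stage costs are nonnegative, so $P_{h+1}\preceq P_1$, and (a) follows.

**(b)** Optimal costs depend on the noise only through $\Sigma$, so we may take the noise to be i.i.d. Let $z_h^*=(x_h^*,u_h^*)$ be the optimal trajectory of the true episode. Drive the fixed system $\Theta_\tau$ from $x_{k,1}$ with the same noise and the same controls, which are non-anticipating. Its states are $x_h^*+\Delta_h$, where

$$\Delta_1=0,\qquad\Delta_{h+1}=A_\tau\Delta_h+(\Theta_\tau-\Theta_{k,h})z_h^*.$$

Put $\beta=\max_h\|\Theta_\tau-\Theta_{k,h}\|$, so that $\beta\le\min\{2,\beta_k\}$. In the norm $\|f\|_*^2=\mathbb E\sum_{h\le H}|f_h|^2$ we have

$$\|\Delta\|_*\le\upsilon_A\|\Delta\|_*+\beta\|z^*\|_*,\qquad q\|z^*\|_*^2\le J_k^*.$$

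The square root of the expected cost is itself a norm on trajectories. The triangle inequality therefore gives

$$\sqrt{J(\Theta_\tau,x_{k,1})}\le\sqrt{J_k^*}+\sqrt\upsilon\,\|\Delta\|_*\le(1+C\beta)\sqrt{J_k^*}.$$

The zero control keeps the state in the unit ball, so $J_k^*\le\upsilon H$. Squaring and using $\beta^2\le2\beta\le2\beta_k$ proves (b). ∎

## Appendix B. Proof of Lemma 5.2

Fix $t=(k,h)$, and write $P=P_{h+1}(\widetilde\Theta_t)$, $a=\Theta_tz_t$ and $\tilde a=\widetilde\Theta_tz_t$. By (2) and Assumption 2.4,

$$c_t=|x_t|^2_{P_h(\widetilde\Theta_t)}-|\tilde a|_P^2,\qquad\mathbb E\big[|y_t|_P^2\mid\mathcal F_t\big]=|a|_P^2+\operatorname{tr}(P\Sigma).$$

By (5), the difference $|a|_P^2-|\tilde a|_P^2$ is at most $D$. By convexity it is also at most $2a^\top P(a-\tilde a)\le2D|a-\tilde a|$. Hence

$$c_t\le|x_t|^2_{P_h(\widetilde\Theta_t)}-\mathbb E\big[|y_t|_P^2\mid\mathcal F_t\big]+\operatorname{tr}(P\Sigma)+2D\varepsilon_t.$$

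Apply $\mathbb E_k$ and sum over the episode. The quadratic terms telescope inside each block, and each of the $S_k$ boundaries between blocks leaves at most $D$. Thus

$$\mathbb E_k\sum_hc_{k,h}\le\mathbb E_k\Big[\Phi_k+2D\sum_h\varepsilon_{k,h}\Big]+DS_k,$$

where

$$\Phi_k=|x_{k,1}|^2_{P_1(\widetilde\Theta_{k,1})}+\sum_h\operatorname{tr}\big(P_{h+1}(\widetilde\Theta_{k,h})\Sigma\big).$$

If $S_k=0$, then $\Phi_k=J(\widetilde\Theta_{k,1},x_{k,1})$ by (3). If $S_k\ge1$, bound the first term of $\Phi_k$ by $D$ and apply Lemma 5.1(a) to each trace. In both cases,

$$\Phi_k\le\max_hJ(\widetilde\Theta_{k,h},x_{k,1})+CS_k\ln(eH).$$

Subtract $J_k^*$ and sum over $k$. ∎

## Appendix C. Proof of Lemma 5.3

For a block $\mathcal I$ of epoch $j$ with first time $\tau$, put $s_{\mathcal I}=\sum_{t\in\mathcal I}|z_t|^2_{V_\tau^{-1}}$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, the data of this block multiply the determinant of the Gram matrix by at least $1+s_{\mathcal I}$. Over the epoch, the determinant grows from $\lambda^d$ to at most $(\lambda+\kappa^2L)^d$. Therefore

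$$\sum_{\mathcal I}\min\{1,s_{\mathcal I}\}\le2\sum_{\mathcal I}\ln(1+s_{\mathcal I})\le\ell:=2d\ln\Big(1+\frac{\kappa^2L}\lambda\Big)\le C\iota.$$

The same determinant bound shows that every radius in the epoch is at most $\bar\zeta=C\sqrt\iota+\mu\sqrt L\,b_j$.

On $\mathcal E$, both $\Theta_\tau$ and $\widetilde\Theta_\tau$ lie in $\mathcal C_\tau$. For $t\in\mathcal I$ this gives

$$\varepsilon_t\le|(\Theta_t-\Theta_\tau)z_t|+|(\Theta_\tau-\widetilde\Theta_\tau)z_t|\le\kappa b_j+2\bar\zeta\,|z_t|_{V_\tau^{-1}}.$$

At most $\ell$ blocks have $s_{\mathcal I}>1$, and each contributes at most $M$ because $\varepsilon_t\le1$. On the remaining blocks, the squares $|z_t|^2_{V_\tau^{-1}}$ sum to at most $\ell$. The Cauchy–Schwarz inequality now yields

$$\sum_{t\in\text{epoch }j}\varepsilon_t\le\ell M+\kappa Lb_j+2\bar\zeta\sqrt{L\ell}\le C\iota\big(\sqrt L+Lb_j\big).\qquad∎$$
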